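\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bp}{\mathbf{p}}

\title{\bf Stochastic Recursive Optimal Control with Delay: Uniqueness of the Supergradient along Optimal Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a stochastic recursive control problem with pointwise and distributed delays, whose coefficients have bounded continuous first derivatives. Meng and Shi proved that the normalized adjoint process is a supergradient of the value function in the present state. They assumed that the value function depends only on the present state and a moving average, and that a third adjoint process vanishes. We remove both assumptions, extend the inclusion to the whole history, and turn it into an equality. Almost surely, at all times simultaneously, the adjoint is the only supergradient along the subspace that the noise reaches through the linearized state equation. If the derivatives of the coefficients are locally uniformly continuous, uniformly in time and control, the value function is Hadamard differentiable along this subspace. The subspace is the whole history space once the diffusion matrix has had full row rank almost everywhere during the preceding delay period. In the scalar model of Meng and Shi, with their reduction of the value function, the third adjoint process vanishes automatically, the second one is a supergradient in the moving average, and the supergradient is unique as soon as any noise has acted.

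\vspace{2mm}
\noindent{\bf Keywords:}\quad Stochastic recursive optimal control, mixed delay, adjoint process, dynamic programming principle, superdifferential, Cameron--Martin shift

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 34K50, 49J52

\section{Introduction}

When a controlled system reacts to its past, its state at time $t$ is a piece of path. Stochastic delay equations \cite{Moh84} therefore lead to control problems in infinite dimension. These problems are strongly degenerate, since the noise acts on the present value and leaves the recorded history unchanged.

One way to study them is dynamic programming, which Chen and Wu \cite{CW12} developed for recursive costs with delay. Larssen and Risebro \cite{LR03} examined when the value function reduces to a function of finitely many variables. Its differentiability is known under additional structure. Fuhrman, Masiero and Tessitore \cite{FMT10} treat an uncontrolled diffusion coefficient, with the control acting through the range of the noise. De Feo, Federico and \'Swi\k{e}ch \cite{FFS23} prove $C^{1,\alpha}$ regularity in the present variable, for distributed delay and locally uniformly elliptic noise. For degenerate elliptic equations in finite dimension, Federico, Ferrari and Rosestolato \cite{FFR25} prove that semiconvex supersolutions are differentiable along the range of the diffusion coefficient.

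The other way is the maximum principle. \O ksendal and Sulem \cite{OS00} used three adjoint processes and required the third to vanish. Chen and Wu \cite{CW10} used the anticipated backward stochastic differential equations (BSDEs) of Peng and Yang \cite{PY09} instead. General delay measures are treated in \cite{GM21,LSW23}, and nonconvex control sets in \cite{MSWZ23,Li26}.

The two methods are linked by the statement that the adjoint process is a supergradient of the value function. For diffusions this goes back to Zhou \cite{Zhou91,YZ99}, and for recursive costs see Nie, Shi and Wu \cite{NSW17}. Versions for stochastic evolution equations are due to Chen and L\"u \cite{CL22}, Hu, Liu and Tang \cite{HLT25}, and Gao and L\"u \cite{GL25}. The Lipschitz conditions used in that setting exclude a nonlinear dependence on $X(t-\delta)$. Jiang et al.\ \cite{J26} obtain an inclusion for deterministic state-dependent delays. For stochastic recursive problems with mixed delay, Shi, Xu and Zhang \cite{SXZ15} treated smooth value functions. Meng and Shi \cite[Theorem 4.1]{MS19} dropped smoothness and proved
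\begin{equation}\label{old}
D_x^-v(t,X^*(t),X_1^*(t))\subseteq\{p_1(t)/\gamma(t)\}\subseteq D_x^+v(t,X^*(t),X_1^*(t)).
\end{equation}
They assume that the value function is a function $v$ of the present state and a moving average, and that $p_3\equiv0$. Their Remark 4.2 leaves open the corresponding inclusion for the moving average. An inclusion such as \eqref{old} does not determine the adjoint from the value function, since the superdifferential may be large. In deterministic control it is a singleton in the interior of an optimal trajectory when the Hamiltonian is suitably strictly convex \cite{CF91,CS04}.

In this paper we show that noise gives the same conclusion with no convexity, even in directions on which it does not act directly. We work with an arbitrary Borel control set, a general delay measure, and $C^1$ coefficients with bounded derivatives. The diffusion coefficient may depend on the control and on the delayed state. Our results are as follows.
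\begin{itemize}
\item Theorem \ref{main} extends \eqref{old} to the whole history, without the two structural assumptions. Its main part says that the adjoint is the \emph{only} supergradient along the space $R_t$ reached by the noise through the linearized equation. Under the uniform continuity condition (H2) below, the value function is Hadamard differentiable along $R_t$. If the diffusion matrix has full row rank almost everywhere on $(t-\delta,t)$, a period after the initial time, then $R_t$ is the whole history space. One null set serves for all times.
\item Theorem \ref{mixed} concerns the scalar model of \cite{MS19} with its reduced value function. It shows that $p_3\equiv0$ is automatic and proves the inclusion left open there. The superdifferential is a singleton whenever the diffusion coefficient has been nonzero on a set of earlier times of positive measure.
\item Corollary \ref{horm} gives uniqueness for systems without delay whose smooth uncontrolled noise fields satisfy H\"ormander's condition. Proposition \ref{sharp} shows, for linear systems with constant coefficients, that differentiability can fail in any direction not reached by time $T$.
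\end{itemize}
The inclusion follows from the usual duality argument. For uniqueness we use the invariance of the value function under Cameron--Martin shifts, an idea that Buckdahn and Li \cite{BL08} used to prove that value functions are deterministic. We derive from it a maximal inequality for the gap between the adjoint and the directional derivative. Shifting the noise in order to vary the state is Bismut's approach to the Malliavin calculus \cite{Bis81}.

Section 2 contains estimates and a duality formula. Section 3 sets up the problem and the adjoint equations. The main theorem is proved in Section 4, and Section 5 treats the mixed delay model and sharpness. Section 6 records the limits of the results.

\section{Preliminary Results}

Fix $T,\delta>0$. Let $W$ be the canonical $d$-dimensional Brownian motion on the Wiener space, and let $\{\F^s_t\}$ be the augmented filtration of its increments after time $s$. When $s$ is fixed we write $\F_t=\F_t^s$ and $\E_t=\E[\cdot|\F_t]$, and $L^2_\F$ denotes the square integrable progressive processes on $[s,T]$. For matrices, $q\cdot\beta=\mathrm{tr}(q^\top\beta)$. Constants $C$ may change from line to line.

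The history space and its subspaces of recent histories are
\[
\HH=\R^n\times L^2(-\delta,0;\R^n),\qquad
\HH_\rho=\{(\psi^0,\psi^1)\in\HH:\psi^1(\theta)=0\text{ for a.e. }\theta<-\rho\}.
\]
Thus $\HH_\rho=\HH$ for $\rho\ge\delta$. If a path $x$ is square integrable on $[a-\delta,a)$ and continuous on $[a,T]$, its segment $x_t=(x(t),x(t+\cdot))\in\HH$ is continuous in $t\in[a,T]$. Let $\mu$ be an $l\times n$ matrix of finite signed measures on $[-\delta,0]$, and put
\[
Lx(t)=\int_{[-\delta,0]}\mu(d\theta)\,x(t+\theta).
\]
By Fubini's theorem and Minkowski's inequality, $Lx$ is well defined almost everywhere, and
\begin{equation}\label{L}
\|Lx\|_{L^\kappa(a,t)}\le C\|x\|_{L^\kappa(a-\delta,t)},\qquad 1\le\kappa\le\infty.
\end{equation}

\begin{mylem}\label{est}
Let $B(r,\xi)$, $\Sigma(r,\xi)$ and $F(r,y,z)$ be progressive and uniformly Lipschitz in $(\xi,y,z)$. Let $\kappa\ge2$, and let $\tau\in[a,T]$ be a stopping time. The equations
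\[
dx=B(r,Lx)dr+\Sigma(r,Lx)dW,\qquad -dy=F(r,y,z)dr-z\cdot dW,
\]
with $x_a$ and $y(\tau)$ given, have unique solutions when the right sides below are integrable, and
\begin{align*}
\E_a\sup_{t\in[a,T]}|x_t|^\kappa&\le C|x_a|^\kappa+C\E_a\Big(\int_a^T(|B(r,0)|^2+|\Sigma(r,0)|^2)dr\Big)^{\kappa/2},\\
\E_a\Big[\sup_{[a,\tau]}|y|^\kappa+\Big(\int_a^\tau|z|^2dr\Big)^{\kappa/2}\Big]&\le C\E_a\Big[|y(\tau)|^\kappa+\Big(\int_a^\tau|F(r,0,0)|dr\Big)^\kappa\Big].
\end{align*}
\end{mylem}

The forward statement follows from Picard iteration, \eqref{L}, and the Burkholder--Davis--Gundy and Gronwall inequalities. The backward statement is classical \cite{EPQ97,PR14}. We also use the comparison theorem \cite{EPQ97}: for a fixed $F$, ordered terminal values give ordered solutions, and if these solutions agree at the initial time, then the terminal values agree a.s.

Next let $\eta\in L^2_\F$ be $\R^l$-valued and let $\zeta\in L^2(\F_T;\HH)$. Extend $\zeta^1$ by zero and define $\Lambda_t\in L^2(\R;\R^n)$ by
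\begin{equation}\label{Lam}
\Lambda_t(r)=\zeta^1(r-T)+\int_{[-\delta,0]}\mu(d\theta)^\top(\eta1_{[t,T]})(r-\theta).
\end{equation}
Let $(p,q)$ solve
\begin{equation}\label{p}
-dp(t)=\E_t[\Lambda_s(t)]dt-q(t)dW(t),\qquad p(T)=\zeta^0,
\end{equation}
and put
\begin{equation}\label{P}
\bP(t)=\big(p(t),\ \E_t[\Lambda_t(t+\cdot)|_{[-\delta,0]}]\big)\in\HH.
\end{equation}
In particular $\bP(T)=\zeta$.

\begin{mylem}\label{dual}
The process $\bP$ has a continuous version. If $x_a\in L^2(\F_a;\HH)$ and $dx=\alpha\,dr+\beta\,dW$ on $[a,T]$ with $\alpha,\beta\in L^2_\F$, then
\[
\langle\bP(t),x_t\rangle-\int_a^t(p\cdot\alpha+q\cdot\beta-\eta\cdot Lx)dr
\]
is a martingale on $[a,T]$.
\end{mylem}
\begin{proof}
The $L^2$-valued process $\Gamma(t)=\Lambda_t(t+\cdot)|_{[-\delta,0]}$ is continuous, and $\E\sup_t|\Gamma(t)|^2<\infty$. Its piecewise linear interpolations $\Gamma_k$ therefore satisfy $\E\sup_t|\Gamma_k-\Gamma|^2\to0$. Brownian martingales are continuous, so $t\mapsto\E_t\Gamma_k(t)$ is continuous. Doob's inequality gives a continuous limit.

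We have $\Lambda_t=\Lambda_s$ a.e.\ on $[t,T]$. Hence Fubini's theorem gives
\[
\int_t^T\Lambda_s\cdot x\,dr=\int_t^T\eta\cdot Lx\,dr+\langle\zeta^1,x_T^1\rangle-\langle\Gamma(t),x_t^1\rangle .
\]
By It\^o's formula,
\[
\E_t[\zeta^0\cdot x(T)]=p(t)\cdot x(t)+\E_t\int_t^T(p\cdot\alpha+q\cdot\beta-\Lambda_s\cdot x)dr.
\]
Substituting the first identity into the second proves the martingale property.
\end{proof}

\section{Problem Statement and the Adjoint Equations}

Let $U$ be a nonempty Borel subset of a Polish space, and let $\mathcal U[s,T]$ be the set of $U$-valued $\{\F_t^s\}$-progressive processes. A control adapted to a Brownian filtration is a functional of the Brownian path, so this covers the weak formulation of \cite{MS19}. For $(s,\varphi)\in[0,T]\times\HH$ and $u\in\mathcal U[s,T]$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX(t)&=b(t,LX(t),u(t))dt+\sigma(t,LX(t),u(t))dW(t),&X_s&=\varphi,\\
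-dY(t)&=f(t,LX(t),Y(t),Z(t),u(t))dt-Z(t)\cdot dW(t),&Y(T)&=\phi(X_T),
\end{aligned}\right.
\end{equation}
where $X\in\R^n$, $Y\in\R$ and $Z\in\R^d$. With the sign convention of \cite{MS19}, the cost and the value function are
\[
J(s,\varphi;u)=-Y(s),\qquad V(s,\varphi)=\inf_{u\in\mathcal U[s,T]}J(s,\varphi;u).
\]

\textbf{Problem (P).} Given $(s,\varphi)$ with $s<T$, find $u^*\in\mathcal U[s,T]$ such that $J(s,\varphi;u^*)=V(s,\varphi)$.

\smallskip
We regard $g=(b,\sigma,f)$ as a function of $(t,\Theta,u)$, where $\Theta=(\xi,y,z)\in\R^l\times\R\times\R^d$, and write $Dg$ for its derivative in $\Theta$.

\smallskip
\textbf{(H1)} The function $g$ is Borel and is $C^1$ in $\Theta$. Both $Dg$ and $g(t,0,u)$ are bounded. The function $\phi:\HH\to\R$ is continuously Fr\'echet differentiable with bounded derivative.

\smallskip
\textbf{(H2)} The derivative $Dg$ is uniformly continuous in $\Theta$ on bounded sets, uniformly in $(t,u)$. The derivative $D\phi$ is uniformly continuous on bounded sets.

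\smallskip
We assume (H1) throughout. It is implied by the hypotheses of \cite{MS19}. Condition (H2) is used only where stated. It holds if the derivatives are uniformly Lipschitz. It also holds if $U$ is compact, $Dg$ is jointly continuous and $\phi$ depends on finitely many bounded linear functionals.

The next lemma is the dynamic programming principle, in a form that allows a shift of the noise.

\begin{mylem}\label{dpp}
(i) $V$ is continuous, and $V(t,\cdot)$ is Lipschitz with a constant $c_0$ independent of $t$.

(ii) Let $s\le a\le\tau\le T$, where $a$ is deterministic and $\tau$ is a stopping time with finitely many values. Let $u\in\mathcal U[s,T]$, let $X_a\in L^2(\F_a;\HH)$, and let $h:[0,T]\to\R^d$ be bounded and deterministic. If
\begin{equation}\label{tilt}
\left\{\begin{aligned}
dX&=[b(r,LX,u)+\sigma(r,LX,u)h]dr+\sigma(r,LX,u)dW&&\text{on }[a,T],\\
-dY&=[f(r,LX,Y,Z,u)-Z\cdot h]dr-Z\cdot dW&&\text{on }[a,\tau],\\
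Y(\tau)&=-V(\tau,X_\tau),
\end{aligned}\right.
\end{equation}
then $Y(a)\le-V(a,X_a)$ a.s.

(iii) If $u^*$ is optimal, with trajectory $(X^*,Y^*,Z^*)$, then a.s.\ $Y^*(t)=-V(t,X_t^*)$ for all $t$.
\end{mylem}
\begin{proof}
By Lemma \ref{est}, $J(t,\cdot;u)$ is Lipschitz uniformly in $(t,u)$, and hence so is $V(t,\cdot)$.

Start \eqref{sys} at time $a$ from a random $X_a\in L^2(\F_a;\HH)$. Freezing the Brownian path on $[s,a]$ turns $u$ into an element of $\mathcal U[a,T]$ whose cost is $-Y(a)$ (cf.\ \cite{CTT16}). Therefore
\begin{equation}\label{freeze}
Y(a)\le-V(a,X_a).
\end{equation}
Partition $\HH$ into countably many Borel sets of small diameter, and use a nearly optimal control on each. This gives, for any $\varepsilon>0$, a control for which \eqref{freeze} is an equality up to $\varepsilon$.

To prove (ii) for $h=0$, use $u$ until $\tau$, and use such an $\varepsilon$-optimal control after each possible value of $\tau$. Apply \eqref{freeze} at time $a$ and let $\varepsilon\to0$, using Lemma \ref{est}.

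For general $h$, the data $(b+\sigma h,\sigma,f-z\cdot h,\phi)$ satisfy (H1). It suffices to show that their value function is again $V$. Let $\vartheta\omega=\omega+\int_0^\cdot h\,dr$. By the Cameron--Martin theorem, $\vartheta$ and its inverse preserve null sets and each filtration $\{\F^t_r\}_r$, and
\[
\Big(\int\beta\,dW\Big)\circ\vartheta=\int(\beta\circ\vartheta)\,dW+\int(\beta\circ\vartheta)h\,dr.
\]
So if $(X,Y,Z)$ solves \eqref{sys} from $(t,\psi)$ with control $u$, then $(X,Y,Z)\circ\vartheta$ solves the modified system with control $u\circ\vartheta$. It is square integrable by Lemma \ref{est} with $\kappa=4$, since the Cameron--Martin density is in $L^2$. The constant $Y(t)$ is unchanged, and $u\mapsto u\circ\vartheta$ is a bijection of $\mathcal U[t,T]$. This proves (ii).

For continuity in time, let $t<t'$ and $\psi\in\HH$. Let $\bar Y^u$ be the solution in (ii) with $h=0$, $s=a=t$, $\tau=t'$ and $X_t=\psi$. By (ii), \eqref{freeze} and comparison, $V(t,\psi)\le-\bar Y^u(t)\le J(t,\psi;u)$. Hence Lemma \ref{est} gives
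\[
|V(t,\psi)-V(t',\psi)|^2\le C\sup_u\E|X_{t'}-\psi|^2+C(t'-t)(1+|\psi|^2).
\]
The right side tends to zero with $t'-t$. Indeed, translations are continuous in $L^2$, and
\[
\int_t^{t'}\E|LX|^2dr\le C\sup_{\theta\in[-\delta,0]}\int_{t+\theta}^{t'+\theta}\E|X|^2dr\to0
\]
uniformly in $u$.

Finally, let $\bar Y$ be the solution in (ii) with $h=0$, $u=u^*$, $a=s$, $X_s=\varphi$ and $\tau=t$. Then $\bar Y(t)\ge Y^*(t)$ by \eqref{freeze}, while $\bar Y(s)\le-V(s,\varphi)=Y^*(s)$. Comparison gives $\bar Y(t)=Y^*(t)$, and (iii) follows by continuity.
\end{proof}

For a control $u$, write $\Theta(r)=(LX(r),Y(r),Z(r))$ for its trajectory and put
\begin{equation}\label{mod}
\begin{aligned}
m(r,\rho)&=\sup_{|e|\le\rho}|Dg(r,\Theta(r)+e,u(r))-Dg(r,\Theta(r),u(r))|,\\
m_T(\rho)&=\sup_{|e|\le\rho}|D\phi(X_T+e)-D\phi(X_T)|.
\end{aligned}
\end{equation}
These random moduli are bounded and decrease to zero as $\rho\downarrow0$. The first order Taylor remainders of $g$ and $\phi$ at an increment $e$ are at most $m(r,|e|)|e|$ and $m_T(|e|)|e|$.

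\begin{mylem}\label{dir}
Under (H1) and (H2), the limit $\lim_{\varepsilon\downarrow0}\varepsilon^{-1}[V(t,\varphi+\varepsilon\psi)-V(t,\varphi)]$ exists for all $t,\varphi,\psi$.
\end{mylem}
\begin{proof}
Since $V(t,\cdot)$ is Lipschitz, we may assume that $\psi^1$ is bounded. For $u\in\mathcal U[t,T]$, let $(x,y,z)$ solve the linearization of \eqref{sys} along the trajectory of $u$, with $x_t=\psi$. Put $\dot\Theta=(Lx,y,z)$. The triple $(X,Y,Z)+\varepsilon(x,y,z)$ solves \eqref{sys} from $\varphi+\varepsilon\psi$ up to Taylor remainders. So Lemma \ref{est} yields
\begin{multline*}
\varepsilon^{-2}|J(t,\varphi+\varepsilon\psi;u)-J(t,\varphi;u)+\varepsilon y(t)|^2\\
\le C\E\Big[A_\varepsilon\Big(\sup_{[t-\delta,T]}|x|^2+\int_t^T|\dot\Theta|^2dr\Big)\Big],
\end{multline*}
where $A_\varepsilon=\int_t^Tm(r,\varepsilon|\dot\Theta|)^2dr+m_T(\varepsilon|x_T|)^2$.

The factor in parentheses is bounded in $L^2$ uniformly in $u$, and $A_\varepsilon\le C$. Also $\Theta,\dot\Theta,X_T,x_T$ are bounded in their $L^2$ spaces uniformly in $u$. Chebyshev's inequality and (H2) therefore give $\sup_u\E A_\varepsilon\to0$. Thus
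\[
V(t,\varphi+\varepsilon\psi)=\inf_u[J(t,\varphi;u)-\varepsilon y(t)]+o(\varepsilon).
\]
The infimum is a finite concave function of $\varepsilon\in\R$, so it has a right derivative at zero.
\end{proof}

From now on $u^*$ is an optimal control for $(s,\varphi)$. A star denotes evaluation along its trajectory, and $m,m_T$ refer to $u^*$. The first adjoint equation is
\[
d\gamma=\gamma f_y^*dt+\gamma f_z^*\cdot dW,\qquad\gamma(s)=1.
\]
Its solution is positive, and $\sup_t\gamma(t)$ has all moments. With the Hamiltonian $H=p\cdot b+q\cdot\sigma-\gamma f$, the second adjoint equation is the anticipated BSDE \eqref{Lam}--\eqref{p} with
\begin{equation}\label{eta}
\eta(t)=H_\xi^*(t),\qquad\zeta=-\gamma(T)D\phi(X_T^*).
\end{equation}
It has a unique square integrable solution by the contraction argument of \cite{PY09}. Indeed, since $\theta\le0$, the integral operator in \eqref{Lam} is bounded for the norm $(\E\int_s^Te^{\beta t}|\cdot|^2dt)^{1/2}$, uniformly in $\beta\ge0$. With $\bP$ from \eqref{P}, the normalized adjoint is
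\[
\bp(t)=\bP(t)/\gamma(t)\in\HH.
\]

For $\psi\in\HH$ and $v\in L^2_\F$, let $x^{a,\psi,v}$ solve the linearized state equation
\begin{equation}\label{lin}
dx=(b_\xi^*Lx+v)dt+(\sigma_\xi^*Lx)dW\ \text{ on }[a,T],\qquad x_a=\psi,
\end{equation}
and write $x^v=x^{s,0,v}$. Let $\mathcal S$ be the countable set of deterministic $\R^d$-valued step functions with rational values and rational jump times. The \emph{space reached by the noise} is the random closed subspace
\[
R_t=\overline{\{x_t^{\sigma^*h}:h\in\mathcal S\}}\subseteq\HH.
\]
The control is held fixed in \eqref{lin}. No Malliavin differentiability of $u^*$ is involved.

Finally, let $F:\HH\to\R$ be Lipschitz and let $R$ be a closed subspace. We set
\[
D_R^+F(\varphi)=\{\pi\in R:F(\varphi+\psi)\le F(\varphi)+\langle\pi,\psi\rangle+o(|\psi|)\text{ as }\psi\to0\text{ in }R\},
\]
and $D_R^-F=-D_R^+(-F)$. We write $D^\pm$ when $R=\HH$, and $D_x^\pm$ when $R=\R^n\times\{0\}$. The function $F$ is \emph{Hadamard differentiable along $R$} at $\varphi$, with gradient $\pi$, if
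\[
\varepsilon^{-1}[F(\varphi+\varepsilon\psi)-F(\varphi)]\to\langle\pi,\psi\rangle\qquad(\varepsilon\downarrow0)
\]
uniformly on compact subsets of $R$. Since $F$ is Lipschitz, pointwise convergence suffices. In finite dimension this is ordinary differentiability.

\section{The Adjoint as the Unique Supergradient}

\begin{mythm}\label{main}
Let (H1) hold, and let $u^*$ be optimal for $(s,\varphi)$. Outside a single null set, the following statements hold for all $t\in[s,T]$.

(i) $D^-V(t,X_t^*)\subseteq\{\bp(t)\}\subseteq D^+V(t,X_t^*)$.

(ii) For every $\psi\in R_t$,
\begin{equation}\label{eq}
\limsup_{\varepsilon\downarrow0}\frac{V(t,X_t^*+\varepsilon\psi)-V(t,X_t^*)}{\varepsilon}=\langle\bp(t),\psi\rangle.
\end{equation}
For every closed subspace $R\subseteq R_t$, the only element of $D_R^+V(t,X_t^*)$ is the orthogonal projection of $\bp(t)$ on $R$. If (H2) also holds, $V(t,\cdot)$ is Hadamard differentiable along $R_t$ at $X_t^*$, with gradient $\bp(t)$.

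(iii) If $s\le a<t$ and $\sigma^*(r)$ has rank $n$ for a.e.\ $r\in(a,t)$, then $R_t\supseteq\HH_{t-a}$. In that case
\[
D_x^+V(t,X_t^*)=\{p(t)/\gamma(t)\},\qquad\text{and}\qquad D^+V(t,X_t^*)=\{\bp(t)\}\ \text{ if }t-a\ge\delta.
\]

Moreover, $Z^*=-\sigma^{*\top}p/\gamma$ holds $dt\otimes d\mathbb P$-a.e.
\end{mythm}

\begin{proof}
The proof has six steps. We study the continuous random field
\[
\D(t,\psi)=\langle\bP(t),\psi\rangle-\gamma(t)\big[V(t,X_t^*+\psi)-V(t,X_t^*)\big],
\]
and we put $w=|p|+|q|+\gamma$ and $\chi=\sigma^{*\top}p+\gamma Z^*$.

\medskip
\emph{Step 1. A remainder estimate that is uniform in time.}

For $j\ge1$ let
\[
A_j=\int_s^Tw^2\big(m(r,1/j)^2+1_{\{w>j\}}\big)dr+\gamma(T)^2\big(m_T(1/j)^2+1_{\{\gamma(T)>j\}}\big).
\]
Then $A_j\downarrow0$ in $L^1$. By Doob's inequality and monotonicity, $\alpha_j:=\sup_t\E_tA_j\downarrow0$ a.s. So the random function
\[
\varpi(\rho)=\inf_j(\alpha_j+j^4\rho^2)^{1/2}
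\]
is a.s.\ continuous and nondecreasing, with $\varpi(0)=0$.

For $e\ge0$, consider separately the case $e\le1/j$, the case $w>j$, and the remaining case. This gives
\[
w^2m(r,e)^2\le Cw^2\big(m(r,1/j)^2+1_{\{w>j\}}\big)+Cj^4e^2,
\]
and the same holds for the terminal term. Suppose that $e(\cdot),e_T\ge0$ satisfy $\E_a[\int_a^Te^2dr+e_T^2]\le\rho^2$, with $\rho$ measurable for $\F_a$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{rem}
\E_a\Big[\int_a^Tw\,m(r,e)e\,dr+\gamma(T)m_T(e_T)e_T\Big]\le C\rho\,\varpi(\rho).
\end{equation}

\emph{Step 2. The duality inequality.}

Fix $a\in[s,T)$, $\psi\in\HH$, and $h,\tau$ as in Lemma \ref{dpp}(ii). Let $(X,Y,Z)$ solve \eqref{tilt} with $u=u^*$ and $X_a=X_a^*+\psi$. A hat denotes the difference from the starred quantity. For example, $\hat X=X-X^*$ and $\hat\Theta=(L\hat X,\hat Y,\hat Z)$.

By Lemma \ref{dpp}, $|\hat Y(\tau)|\le c_0|\hat X_\tau|$. Hence Lemma \ref{est} gives
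\begin{equation}\label{hat}
\E_a\Big[\sup_t|\hat X_t|^2+\int_a^\tau|\hat\Theta|^2dr\Big]\le C\big(|\psi|^2+\|h\|_\infty^2(1+|X_a^*|^2)\big).
\end{equation}
Here $C$ depends on an upper bound for $\|h\|_\infty$, but not on $\tau$.

Put $N(t)=\langle\bP(t),\hat X_t\rangle+\gamma(t)\hat Y(t)$. By Lemma \ref{dual}, It\^o's formula and \eqref{eta}, $N$ is on $[a,\tau]$ a martingale plus the time integral of
\[
p\cdot(\hat b-b_\xi^*L\hat X)+q\cdot(\hat\sigma-\sigma_\xi^*L\hat X)-\gamma(\hat f-Df^*\hat\Theta)+\chi\cdot h+(\hat\sigma^\top p+\gamma\hat Z)\cdot h.
\]
Lemma \ref{dpp}(ii) and (iii) give $N(\tau)=\D(\tau,\hat X_\tau)$ and $N(a)\le\D(a,\psi)$. Therefore
\begin{equation}\label{key}
\E_a\D(\tau,\hat X_\tau)\le\D(a,\psi)+\E_a\int_a^\tau\chi\cdot h\,dr+C\E_a\int_a^\tau w\big(m(r,|\hat\Theta|)+|h|\big)|\hat\Theta|\,dr.
\end{equation}

\emph{Step 3. Proof of (i).}

Take $h=0$ and $\tau=T$. Since $\bP(T)=-\gamma(T)D\phi(X_T^*)$ and $V(T,\cdot)=-\phi$, we have
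\[
|\D(T,\hat X_T)|\le\gamma(T)m_T(|\hat X_T|)|\hat X_T|.
\]
Now \eqref{rem}, \eqref{hat} and \eqref{key} give
\begin{equation}\label{low}
\D(a,\psi)\ge-C|\psi|\,\varpi(C|\psi|).
\end{equation}
This holds a.s.\ on a countable dense set of pairs $(a,\psi)$, and so on all of $[s,T]\times\HH$ by continuity. It says that $\bp(t)\in D^+V(t,X_t^*)$ for all $t$. If $\pi\in D^-V(t,X_t^*)$, then $\langle\pi-\bp(t),\psi\rangle\le o(|\psi|)$, so $\pi=\bp(t)$. This proves (i).

It follows that $|\bp(t)|\le c_0$. Hence $\D(t,\cdot)$ is Lipschitz with constant $2c_0\gamma(t)$.

\medskip
\emph{Step 4. Small shifts of the noise.}

Fix $a,\psi,h$, and put
\[
x=x^{a,\psi,\sigma^*h},\qquad D_k(t)=k\D(t,x_t/k).
\]
Apply Step 2 to $(\psi/k,h/k)$, and call the resulting state difference $\hat X^k$. By \eqref{hat}, the perturbation has conditional size at most $B/k$, where $B=C(1+|\psi|+|X_a^*|)$. So by \eqref{rem}, $k$ times the last term of \eqref{key} is at most
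\[
CB\varpi(B/k)+Ck^{-1}B\Big(\E_a\int_a^Tw^2dr\Big)^{1/2}.
\]
The process $X^*+x/k$ solves the perturbed forward equation up to Taylor remainders and a drift error bounded by $Ck^{-2}|Lx|$. Thus
\[
\E_a\sup_t|k\hat X_t^k-x_t|^2\le C\E_a\int_a^T\big(m(r,|Lx|/k)^2+k^{-2}\big)|Lx|^2dr\to0\quad\text{a.s.}
\]
Multiply \eqref{key} by $k$, and use the Lipschitz bound on $\D$ to replace $k\hat X^k$ by $x$. We obtain
\begin{equation}\label{super}
\E_aD_k(\tau)\le D_k(a)+\E_a\int_a^\tau\chi\cdot h\,dr+r_k,
\end{equation}
where $r_k\to0$ a.s.\ and $r_k$ does not depend on $\tau$.

Let $\iota_k=\sup_t\max(-D_k(t),0)$. By \eqref{low}, $\iota_k\to0$ a.s. Also $\iota_k\le2c_0\sup_t\gamma(t)\sup_t|x_t|$, which is integrable. Hence $\E_a\iota_k\to0$ a.s.

Take $\psi=0$ and $\tau=T$ in \eqref{super}. Then $D_k(a)=0$, and letting $k\to\infty$ gives $\E_a\int_a^T\chi\cdot h\,dr\ge0$. This holds for $\pm h$, for every $h$ and every $a$. So the continuous finite variation process $\int_s^\cdot\chi\,dr$ is a martingale, and $\chi=0$ a.e. This proves the formula for $Z^*$ and removes the integral from \eqref{super}.

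\medskip
\emph{Step 5. A maximal inequality, and proof of (ii).}

Define the gap
\[
G(t,\psi)=\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\D(t,\varepsilon\psi)=\liminf_{k\to\infty}k\D(t,\psi/k).
\]
The two lower limits agree because $\D(t,\cdot)$ is Lipschitz. The function $G(t,\cdot)$ is Lipschitz, and it is nonnegative by \eqref{low}.

Let $c>0$, and let $F\subset[a,T]$ be a finite set containing $T$. Let $\tau$ be the first point of $F$ at which $D_k>c$, with $\tau=T$ if there is none. Then
\[
D_k(\tau)\ge c1_{\{\max_FD_k>c\}}-\iota_k.
\]
Use \eqref{super} and let $F$ increase to a dense set. Since $D_k$ is continuous,
\[
c\,\mathbb P\big(\sup_tD_k(t)>c\,\big|\,\F_a\big)\le D_k(a)+r_k+\E_a\iota_k.
\]
If $G(t,x_t)>c$ for some $t$, then $\sup_tD_k(t)>c$ for all large $k$. By Fatou's lemma, the latter event has conditional probability at most $G(a,\psi)/c$. Letting $c\downarrow0$ along a sequence, we conclude that
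\begin{equation}\label{prop}
\text{a.s.\ on }\{G(a,\psi)=0\},\qquad G\big(t,x_t^{a,\psi,\sigma^*h}\big)=0\ \text{ for all }t\in[a,T].
\end{equation}

Apply this with $a=s$, $\psi=0$ and each $h\in\mathcal S$. By continuity of $G(t,\cdot)$, a.s.\ $G(t,\cdot)=0$ on $R_t$ for all $t$. This is \eqref{eq}.

If $R\subseteq R_t$ and $\pi\in D_R^+V(t,X_t^*)$, then \eqref{eq} gives $\langle\pi-\bp(t),\psi\rangle\ge0$ for all $\psi\in R$. So $\pi$ is the projection of $\bp(t)$, and this projection does belong to $D_R^+V(t,X_t^*)$ by (i). Under (H2), Lemma \ref{dir} turns the upper limit in \eqref{eq} into a limit. This proves (ii).

\medskip
\emph{Step 6. Proof of (iii).}

Let $\mathcal R(\omega)$ be the closure of $\{x^{\sigma^*h}(\cdot,\omega):h\in\mathcal S\}$ in $C([s,T];\R^n)$, with paths extended by zero before $s$. It is a linear space, and $x\in\mathcal R$ implies $x_t\in R_t$ for all $t$. By Lemma \ref{est},
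\[
\mathcal V=\{v\in L^2_\F:x^v\in\mathcal R\text{ a.s.}\}
\]
is a closed subspace of $L^2_\F$.

Let $r<r'$ be rational, let $\beta$ be bounded and $\F_r$-measurable, and let $h=e_i1_{(r,r']}$, where $e_i$ is a coordinate vector. Then $x^{\beta\sigma^*h}=\beta x^{\sigma^*h}$, so $\beta\sigma^*h\in\mathcal V$. Consequently, if $v\perp\mathcal V$, then $\int_s^\cdot\sigma^{*\top}v\,dr$ is a martingale, and so $\sigma^{*\top}v=0$ a.e. Let $\Pi(r)$ be the orthogonal projection on the range of $\sigma^*(r)$. We have shown that
\begin{equation}\label{Pi}
\Pi v\in\mathcal V\qquad\text{for every }v\in L^2_\F.
\end{equation}

Fix a rational $a\in[s,T)$. Let $\ell$ be an $\R^n$-valued polynomial on $[a,T]$ with rational coefficients and $\ell(a)=0$, extended by zero before $a$. We track $\ell$ with the feedback $v_j=j(\ell-x)$, where $x=x^{v_j}$. This closed loop equation is solvable by Lemma \ref{est}. The error $e=x-\ell$ vanishes up to time $a$, and afterwards
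\[
de=(-je+B)dt+\Sigma\,dW,\qquad|B|+|\Sigma|\le C(1+|Le|),
\]
with $C$ independent of $j$. It\^o's formula gives
\[
|e(t)|^4+4j\int_a^t|e|^4dr\le C\int_a^t\big(|e|^3|B|+|e|^2|\Sigma|^2\big)dr+4\int_a^t|e|^2e\cdot\Sigma\,dW.
\]
Put $I=\E\int_a^T|e|^4dr$. By Young's inequality and \eqref{L},
\[
\E\int_a^T\big(|e|^3|B|+|e|^2|\Sigma|^2\big)dr\le C(I+I^{1/2}).
\]
Taking expectations gives $jI\le C(I+I^{1/2})$, so $I\le Cj^{-2}$ for large $j$. The Burkholder--Davis--Gundy inequality then gives
\[
\E\sup_t|e(t)|^4\le C(I+I^{1/2})+\tfrac12\E\sup_t|e(t)|^4,
\]
so $\E\sup_t|e(t)|^4\le C/j$. Along a subsequence, $x^{v_j}\to\ell$ uniformly a.s.

Consider the stopping time
\[
\rho_a=\inf\Big\{t\ge a:\int_a^t|\mathrm{Id}-\Pi|dr>0\Big\}\wedge T.
\]
By uniqueness, $x^{\Pi v_j}=x^{v_j}$ up to $\rho_a$. So \eqref{Pi} shows that a.s.\ $\ell_t\in R_t$ for all $t\le\rho_a$. There are countably many pairs $(a,\ell)$, and for $t>a$ the segments $\ell_t$ are dense in $\HH_{t-a}$. The rank condition in (iii) implies $t\le\rho_a$. This proves $R_t\supseteq\HH_{t-a}$ for rational $a$. For general $a$, take rationals $a'\downarrow a$; the union of the spaces $\HH_{t-a'}$ is dense in $\HH_{t-a}$. The remaining assertions of (iii) follow from (ii).
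\end{proof}

\noindent\textbf{Remark 4.1.} The rank condition concerns only the given sample path on the given interval. It needs no lower bound on $\sigma^*\sigma^{*\top}$, and other controls may switch the noise off. When it holds on $(t-\delta,t)$, the adjoint $\bp(t)$ is determined by $(t,X_t^*)$ alone, whichever optimal control is used.

\medskip
\noindent\textbf{Remark 4.2.} The formula for $Z^*$ is classical for smooth value functions \cite{EPQ97}. Step 4 obtains it without any regularity of $V$ beyond Lemma \ref{dpp}.

\section{The Mixed Delay Model and Sharpness}

We now turn to the model of \cite{MS19}. Let $n=d=1$, $\lambda\in\R$ and $\xi=(x,x_1,x_2)$. Take $L=(L_0,L_1,L_2)$ with
\[
L_0x(t)=x(t),\qquad L_1x(t)=\int_{-\delta}^0e^{\lambda\theta}x(t+\theta)d\theta,\qquad L_2x(t)=x(t-\delta).
\]
Define $K:\HH\to\R^2$ by $K\psi=(\psi^0,\int_{-\delta}^0e^{\lambda\theta}\psi^1d\theta)$, and let $\phi=\phi_0\circ K$. The adjoint system of \cite{MS19} is
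\begin{equation}\label{ms}
\left\{\begin{aligned}
-dp_1&=(p_1b_x^*+q_1\sigma_x^*-\gamma f_x^*+p_2)dt-q_1dW,\\
-dp_2&=(p_1b_{x_1}^*+q_1\sigma_{x_1}^*-\gamma f_{x_1}^*-\lambda p_2)dt-q_2dW,\\
-dp_3&=(p_1b_{x_2}^*+q_1\sigma_{x_2}^*-\gamma f_{x_2}^*-e^{-\lambda\delta}p_2)dt,\\
(p_1,p_2)(T)&=-\gamma(T)D\phi_0(KX_T^*),\qquad p_3(T)=0.
\end{aligned}\right.
\end{equation}
The first two equations form a linear BSDE with a unique solution. The third then defines $p_3$ pathwise.

\begin{mythm}\label{mixed}
In this model, let (H1) hold and let $u^*$ be optimal. Suppose that $V(t,\psi)=v(t,K\psi)$ for all $t$ and all continuous histories $\psi$. Almost surely, for all $t\in[s,T]$:

(i) $p_3(t)=0$, and
\[
D^-v(t,KX_t^*)\subseteq\big\{(p_1(t),p_2(t))/\gamma(t)\big\}\subseteq D^+v(t,KX_t^*).
\]

(ii) If $\int_s^t|\sigma^*(r)|^2dr>0$, then at $(t,KX_t^*)$,
\[
D^+v=\{(p_1,p_2)/\gamma\},\qquad D_x^+v=\{p_1/\gamma\},\qquad D_{x_1}^+v=\{p_2/\gamma\}.
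\]
If (H2) also holds, $v(t,\cdot)$ is differentiable at this point.
\end{mythm}

\begin{proof}
The map $K$ has a linear right inverse with values in the continuous histories. So $v(t,\cdot)$ is Lipschitz, and $V=v\circ K$ on all of $\HH$ by density.

\medskip
\emph{Step 1. Identification of the adjoint processes.}

By Theorem \ref{main}(i), $\bP(t)$ is orthogonal to $\ker K$. Hence
\[
\bP(t)=(p(t),\pi(t)e^{\lambda\,\cdot})
\]
for a continuous adapted process $\pi$ with $|\pi|\le C\gamma$. Write $\eta=(\eta_0,\eta_1,\eta_2)$.

Apply Lemma \ref{dual} to a deterministic path $x$ that vanishes on $[a,T]$ and has $x_a\in\HH_{\delta/2}$ and $Kx_a=(0,1)$. On $[a,(a+\delta/2)\wedge T]$ we have $Lx(t)=(0,e^{-\lambda(t-a)},0)$ a.e. So $e^{-\lambda t}\pi(t)+\int_s^te^{-\lambda r}\eta_1dr$ is a martingale on each such interval, and hence on $[s,T]$. By martingale representation,
\[
-d\pi=(\eta_1-\lambda\pi)dt-\tilde q\,dW\qquad\text{for some }\tilde q\in L^2_\F.
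\]

Write \eqref{p} as $-dp=\beta\,dt-q\,dW$. Let $x$ be a deterministic $C^1$ path on $[s-\delta,T]$. Then
\[
\langle\bP,x_t\rangle=px+\pi L_1x,\qquad(L_1x)'=x-\lambda L_1x-e^{-\lambda\delta}L_2x.
\]
The drift of the martingale in Lemma \ref{dual} must vanish, which gives
\[
(\eta_0+\pi-\beta)x(t)+(\eta_2-e^{-\lambda\delta}\pi)x(t-\delta)=0\quad\text{a.e.}
\]
The choices $x(t)=1$ and $x(t)=t$ show that both coefficients vanish.

Thus $(p,\pi,q,\tilde q)$ solves the first two equations of \eqref{ms}; the terminal condition comes from $\bP(T)=\zeta$. By uniqueness, it equals $(p_1,p_2,q_1,q_2)$. The integrand defining $p_3$ is then $\eta_2-e^{-\lambda\delta}\pi=0$. Theorem \ref{main}(i), composed with the right inverse of $K$, completes the proof of (i).

\medskip
\emph{Step 2. Regularity persists.}

The gap $G(t,\psi)$ now depends on $\psi$ only through $K\psi$. Call $t$ \emph{regular} if $G(t,\cdot)\equiv0$. At a regular time the conclusions of (ii) hold, by the argument at the end of Step 5 above. We use \eqref{prop} simultaneously for all rational $a$, all $h\in\mathcal S$, and all $\psi$ in a countable dense subset of $\HH_{\delta/2}$ containing zero.

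Let $\Phi$ be the invertible matrix process with $d\Phi=A\Phi\,dt+B\Phi\,dW$ and $\Phi(s)=\mathrm{Id}$, where
\[
A=\begin{pmatrix}b_x^*&b_{x_1}^*\\1&-\lambda\end{pmatrix},\qquad B=\begin{pmatrix}\sigma_x^*&\sigma_{x_1}^*\\0&0\end{pmatrix}.
\]
For $\psi\in\HH_{\delta/2}$, the pointwise delay term in \eqref{lin} vanishes a.e.\ until time $a+\delta/2$. Until that time,
\begin{equation}\label{voc}
Kx_t^{a,\psi,\sigma^*h}=\Phi(t)\Big[\Phi(a)^{-1}K\psi+\int_a^t\Phi(r)^{-1}e_1\sigma^*(r)h(r)dr\Big].
\end{equation}
Take $h=0$ and note that $K\HH_{\delta/2}=\R^2$. By \eqref{prop}, if a rational $a$ is regular, then so is every $t\in[a,(a+\delta/2)\wedge T]$. Iterating through rational times shows that every $t\in[a,T]$ is regular.

\medskip
\emph{Step 3. Noise creates regularity.}

Suppose $\int_s^t|\sigma^*|^2dr>0$. Choose rationals $s<a<a'<t$ with $a'-a\le\delta/2$ and $\int_a^{a'}|\sigma^*|^2dr>0$. By Step 2, it suffices to show that $a'$ is regular.

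If it is not, then by \eqref{prop} the vectors \eqref{voc} at time $a'$, with $\psi=0$ and $h\in\mathcal S$, lie in a proper subspace of $\R^2$. So there is a row vector $c\ne0$, depending on $\omega$, such that
\[
c\,\Phi(r)^{-1}e_1\,\sigma^*(r)=0\quad\text{for a.e. }r\in(a,a').
\]

Let $\mathcal E>0$ solve $d\mathcal E=\mathcal E(b_x^*dt+\sigma_x^*dW)$ with $\mathcal E(s)=1$. We have
\[
d\Phi^{-1}=\Phi^{-1}(B^2-A)dt-\Phi^{-1}B\,dW,\qquad Ae_1=b_x^*e_1+e_2,\qquad Be_1=\sigma_x^*e_1.
\]
It\^o's formula gives
\[
d(\mathcal E\Phi^{-1}e_1)=-\mathcal E\Phi^{-1}e_2\,dt.
\]
This vector identity holds pathwise, so we may multiply it by $c$. Hence $r\mapsto\mathcal E(r)c\Phi(r)^{-1}e_1$ is $C^1$. Its derivative is nonzero at each of its zeros, because $c\Phi(r)^{-1}\ne0$. It therefore has finitely many zeros on $[a,a']$. This forces $\sigma^*=0$ a.e.\ on $(a,a')$, a contradiction.
\end{proof}

\noindent\textbf{Remark 5.1.} Part (i) contains \eqref{old} without the hypothesis $p_3\equiv0$. It also gives $p_2/\gamma\in D_{x_1}^+v$, the inclusion left open in \cite[Remark 4.2]{MS19}. The condition in (ii) cannot be dropped. Take $s=0$, $\varphi=0$, $b=\phi=0$, $\sigma=(t-t_0)^+$, $f=ux$ and $U=[-1,1]$, with $0<t_0<T$. For $t<t_0$, the function $v$ is $-(t_0-t)|x|$ plus a differentiable function, and $X^*(t)=0$. So $D_x^+v$ is a nondegenerate interval at every $t<t_0$.

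\medskip
Theorem \ref{main}(ii) also applies to degenerate systems without delay.

\begin{mycor}\label{horm}
Let (H1) hold with $Lx(t)=x(t)$ and with $\phi$ depending only on $\psi^0$, and let $u^*$ be optimal. Suppose that the columns $\sigma^1,\dots,\sigma^d$ of $\sigma$ are smooth vector fields independent of $(t,u)$, and that they and their iterated Lie brackets span $\R^n$ at $\varphi^0$. Then a.s.\ $D_x^+V(t,X_t^*)=\{p(t)/\gamma(t)\}$ for all $t\in(s,T]$. Under (H2), $V(t,\cdot)$ is differentiable at all these points.
\end{mycor}
\begin{proof}
Here $V(t,\psi)$ and $G(t,\psi)$ depend only on $\psi^0$. Let $\Phi$ be the fundamental matrix of \eqref{lin}, so that
\[
x^{\sigma^*h}(t)=\Phi(t)\int_s^t\Phi^{-1}\sigma^*h\,dr.
\]
By Theorem \ref{main}(ii), it suffices to show that these vectors span $\R^n$ for all $t>s$. We use the classical argument of \cite{Bis81}.

Let $N$ be the space of row vectors $c$ for which $c\Phi^{-1}\sigma^*$ vanishes on a right neighbourhood of $s$. By Blumenthal's zero--one law, $N$ is deterministic. For a smooth vector field $F$, the martingale part of $\Phi^{-1}F(X^*)$ is
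\[
\sum_i\int\Phi^{-1}[\sigma^i,F](X^*)dW^i.
\]
If $c\Phi^{-1}F(X^*)$ vanishes near $s$, then so does its quadratic variation, and hence so does each $c\Phi^{-1}[\sigma^i,F](X^*)$. By induction, every $c\in N$ annihilates all iterated brackets at $\varphi^0$. Thus $N=\{0\}$, which gives the spanning property.
\end{proof}

The last result shows that the restriction to directions reached by the noise is necessary.

\begin{mypro}\label{sharp}
Let $s=0$, $\varphi=0$ and $dX=A\,LX\,dt+\Sigma\,dW$, with constant matrices $A$ and $\Sigma$. Then $R_t$ is deterministic and nondecreasing in $t$. For every $\psi\notin R_T$ there is a cost satisfying (H1) and (H2), after adding one row to $L$, such that an optimal control exists and a.s., for every $t<T$, the function $\varepsilon\mapsto V(t,X_t^*+\varepsilon\psi)$ is not differentiable at zero.
\end{mypro}
\begin{proof}
The space $R_t$ is the closure of the set of segments reached at time $t$ by $\dot x=A\,Lx+\Sigma h$ with $h\in L^2$. It is nondecreasing because inputs can be delayed.

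Choose $\ell\perp R_T$ with $\langle\ell,\psi\rangle\ne0$. Add the row $\langle\ell,x_t\rangle$ to $L$, and take
\[
U=[-1,1],\qquad f=u\langle\ell,X_t\rangle,\qquad\phi=0.
\]
By variation of constants, $\langle\ell,X_t\rangle$ is a Wiener integral $\int_0^t\beta\cdot dW$, and $\int_0^t\beta\cdot h\,dr=\langle\ell,x_t^{\Sigma h}\rangle=0$ for all $h$. Hence $\langle\ell,X_t\rangle=0$, and every control is optimal.

Let $y$ solve $\dot y=A\,Ly$ with initial segment $\psi$. Linearity, the Markov property of the segment process and continuity give, a.s.\ for all $t$ and $\varepsilon$,
\[
V(t,X_t^*+\varepsilon\psi)=-|\varepsilon|\int_0^{T-t}|\langle\ell,y_r\rangle|dr.
\]
For $t<T$ the integral is positive, since its integrand is continuous and positive at $r=0$.
\end{proof}

\noindent\textbf{Remark 5.2.} For $dX=dW$ we have $R_t=\HH_t$. If $t>0$ and $\psi\notin\HH_t$, then $\psi\notin\HH_T$ for some $T>t$. So the space $\HH_{t-a}$ and the waiting time $\delta$ in Theorem \ref{main}(iii) cannot be improved.

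\medskip
\noindent\textbf{Remark 5.3.} Memory can defeat hypoellipticity. Consider $dX^1=X^2dt$, $dX^2=dW$. Without delay, the vectors $x^{\sigma^*h}(t)$ span $\R^2$, and the proof of Corollary \ref{horm} applies. However, integration by parts shows that the functional
\[
x^1(t)-\frac1\delta\int_{-\delta}^0x^1(t+\theta)d\theta-\int_{-\delta}^0\Big(1+\frac\theta\delta\Big)x^2(t+\theta)d\theta
\]
vanishes on $R_t$. So the direction $(e_1,0)$ is not in $R_T$. By Proposition \ref{sharp}, a cost with memory can make $V$ nondifferentiable in the present variable $x^1$ at every time $t<T$.

\section{Concluding Remarks}

Under (H1), the inclusion of \cite{MS19} holds on the whole history space without a finite dimensional reduction, and it is an equality along the directions reached by the noise. Under (H1) and (H2), the adjoint is a true gradient in those directions.

Three limits should be noted. The results concern points of an optimal trajectory, whose existence is assumed. In infinite dimension, the upper estimate is of Fr\'echet type, but the two-sided derivative is proved only in the sense of Hadamard. Finally, without (H2) we prove uniqueness of the supergradient but not differentiability. We do not know whether (H2) can be removed, or whether the derivative is always a Fr\'echet derivative.

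\end{document}
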